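# Online Sufficient Dimension Reduction Under Arbitrarily Varying Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Online sliced inverse regression was introduced for data streams whose dependence structure changes. Its theory, however, covers identically distributed data, and changes of sign in the link can defeat it. We determine how accurately a $K$-dimensional central subspace of $\mathbb R^p$ can be estimated when the covariates are Gaussian and the link may change in any way at every observation. We construct a single online learner whose risk, for every sequence of links, is asymptotically bounded by an inverse Fisher information. This information depends only on the frequencies of finite patterns in the sequence. No batch learner can improve the bound, constant included, and no smoothness or coverage condition is needed. A sharp limit on the speed of change follows. If every direction carries at least $I$ nats about the response and the links have entropy rate at most $R<I$, the asymptotic minimax risk after $n$ observations is $K(p-K)/[n\{e^{2(I-R)}-1\}]$. If $R>I$, consistent estimation is impossible. Change of zero entropy costs nothing.

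**Keywords:** Dimension reduction, entropy rate, Fisher information, individual sequences, online learning, sliced inverse regression.

## 1. Introduction

Sensors and online services produce long streams of observations $(\mathbf x_t,Y_t)$, in which a response $Y_t$ is recorded with a covariate vector $\mathbf x_t\in\mathbb R^p$. Sufficient dimension reduction (Li, 1991) looks for a $p\times K$ matrix $\mathbf B$, with $K$ as small as possible, such that

$$Y_t\perp\!\!\!\perp \mathbf x_t\mid \mathbf B^\top\mathbf x_t,\qquad t=1,2,\dots \tag{1}$$

The target is the central subspace $\mathcal S=\mathrm{span}(\mathbf B)$. The way in which $Y_t$ depends on $\mathbf B^\top\mathbf x_t$, which we call the link, is left unspecified. Nothing in (1) requires the link to be the same at different times.

Cai, Li and Zhu (2020) gave this as a reason to use dimension reduction on streams, and proposed an online sliced inverse regression for rapidly changing environments. Their convergence theorems assume identically distributed observations, and that assumption cannot simply be dropped. Take centered Gaussian covariates and

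$$Y_t=\omega_t\,\mathrm{sign}(\boldsymbol\beta^\top\mathbf x_t),\qquad \omega_t=\pm1. \tag{2}$$

If the two signs are equally frequent, the kernel matrix of sliced inverse regression tends to zero. When the signs alternate, the direction of $\boldsymbol\beta$ is nevertheless easy to estimate. When they are fair coin tosses, it cannot be estimated at all. Which changes can be tolerated, what do they cost, and must an online learner pay more than a batch learner?

We answer these questions for Gaussian covariates with unknown mean and covariance. Theorem 1 bounds the risk of one online learner for every individual sequence of links. Theorem 2 gives a matching lower bound for all estimators. Theorem 4 evaluates the resulting minimax risk in closed form: in the worst case, each nat of entropy in the environment cancels exactly one nat of information in the response. Theorem 5 shows that the same threshold holds when an adversary chooses each link after seeing the past data.

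For identically distributed data, Ma and Zhu (2013) derived the efficiency bound for the central subspace. They attained it with a batch kernel estimator, for general covariates, under smoothness and boundedness conditions. Xu et al. (2026) study efficiency in smooth single-index models, and Lin et al. (2021) give minimax rates for sliced inverse regression. Other streaming methods include those of Chavent et al. (2014) and Cui et al. (2023). Multitask methods (Gulluk et al., 2021; Cai, Chakraborty and Kpotufe, 2026) estimate a subspace shared by several regressions, but they are told which observations belong to the same task. To our knowledge, no efficiency theory was available for links that change without restriction or notice.

Our model has one nuisance parameter per observation, as in Neyman and Scott (1948). The classical benchmark for such models is the information of the mixture over the nuisance values (Bickel and Klaassen, 1986). Pfanzagl (1993) showed that this benchmark can be beaten along particular sequences. Strasser (1996) established its validity for independent random nuisance parameters and, under further conditions, for permutation-invariant estimators. In (2) with balanced signs, the mixture information is zero. We identify the bound that replaces it when the order of the observations is used.

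Several ingredients are borrowed. Judging an individual sequence by its pattern frequencies comes from universal compression and denoising (Ziv and Lempel, 1978; Weissman et al., 2005). Vectors of the form (3) below appear in Blanchard et al. (2006). Our kernel matrix is a score matching estimate (Hyvärinen, 2005) of an information matrix, a device that Baptista et al. (2024) use for identically distributed samples. Damian et al. (2025) use spectral estimators with Hermite features. The passage from Shannon to Fisher information is due to Stam (1959) and Efroimovich (1979).

Section 2 presents the learner and its theory, Section 3 works out examples, and Section 4 discusses limitations. The appendices contain the proofs.

## 2. Online Windowed Inverse Regression

Suppose for a moment that the observations are independent and $\mathbf x_t$ is standard normal. Sliced inverse regression is built from the vectors

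$$E(\mathbf x_t\phi-\nabla_{\mathbf x_t}\phi), \tag{3}$$

with $\phi$ the indicator of a slice of $Y_t$. Under (1), the component of $\mathbf x_t$ orthogonal to $\mathcal S$ is Gaussian and independent of everything else. Integration by parts therefore places (3) in $\mathcal S$ even when $\phi$ involves polynomials in the covariates, and even when it involves other observations. Neighboring observations reveal something about the current link, so features that use them can avoid the cancellation in (2).

### 2.1 Online Update for the Kernel Matrix

Fix a level $k$. Cut $[-\infty,\infty]$ into $k$ slices at the points $\tan\{\pi(h/k-1/2)\}$, $0<h<k$. The *window* at $t$ consists of observations $t-k,\dots,t+k$. Its *slice pattern* records the slice of each of its responses.

At time $n$, let $\bar{\mathbf x}$ and $\widehat{\boldsymbol\Sigma}$ be the sample mean and covariance, and put $\mathbf w_t=\widehat{\boldsymbol\Sigma}^{-1/2}(\mathbf x_t-\bar{\mathbf x})$. Let the vector $\boldsymbol\phi_t$ list all products of

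- an orthonormal Hermite polynomial of total degree at most $k$ in $(\mathbf w_{t-k},\dots,\mathbf w_{t+k})$, and
- the indicator of one of the $k^{2k+1}$ slice patterns.

For a set $T$ of $m$ window centers, define

$$\widehat{\mathbf C}=\frac1m\sum_{t\in T}\boldsymbol\phi_t\boldsymbol\phi_t^\top,\qquad \widehat{\mathbf G}=\frac1m\sum_{t\in T}\Big(\boldsymbol\phi_t\mathbf w_t^\top-\frac{\partial\boldsymbol\phi_t}{\partial\mathbf w_t^\top}\Big),\qquad \widehat{\mathbf M}=\widehat{\mathbf G}^\top(\widehat{\mathbf C}+\lambda_k\mathbf I)^{-1}\widehat{\mathbf G}, \tag{4}$$

where $\lambda_k=k^{-2k-2}$. With degree zero, no neighbors and no ridge term, $\widehat{\mathbf M}$ would be the kernel matrix of Li (1991).

Although $\mathbf w_t$ changes with $n$, no observation has to be revisited. For each slice pattern we store the running sums of all monomials of degree at most $2k$ in the raw covariates of a window. These sums, $\bar{\mathbf x}$ and $\widehat{\boldsymbol\Sigma}$ determine (4) exactly.

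The level grows slowly. Fix integers $\tau_k$ with $\tau_{k+1}/\tau_k\to\infty$ and $k\log k=o(\log\tau_k)$, for instance $\tau_k=2^{k^2}$. For $\tau_{k+1}\le n<\tau_{k+2}$ we use level $k$ and $T=\{\tau_k+k,\dots,n-k\}$. Thus $m/n\to1$.

### 2.2 Online Estimation of the Central Subspace

**Algorithm 1** Online windowed inverse regression

When observation $n$ arrives, with $\tau_{k+1}\le n<\tau_{k+2}$:

1. Update $\bar{\mathbf x}$, $\widehat{\boldsymbol\Sigma}$, and the running sums of levels $k$ and $k+1$. The sums of level $j$ are started at time $\tau_j$.
2. Form $\widehat{\mathbf M}$ at level $k$. Let $\widehat K_n$ be the number of its eigenvalues that exceed $n^{-1/2}$.
3. Output $\widehat{\mathcal S}_n$, the image under $\widehat{\boldsymbol\Sigma}^{-1/2}$ of the span of the corresponding eigenvectors.

The output is arbitrary at the finitely many times when these quantities are undefined. For fixed $p$, storage and arithmetic per observation are $e^{O(k\log k)}=n^{o(1)}$. A sparser schedule makes them grow as slowly as desired.

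We fix $1\le K<p$ and impose two conditions.

(C1) Each $\mathbf x_t$ has law $N(\boldsymbol\nu,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma$ nonsingular.

(C2) The observations are independent and satisfy (1), with $\mathbf B^\top\boldsymbol\Sigma\mathbf B=\mathbf I_K$.

Put $\mathbf z_t=\mathbf B^\top(\mathbf x_t-\boldsymbol\nu)$. Formally, the link $f_t$ is the law of $(\mathbf z_t,Y_t)$. It belongs to the set $\mathcal L$ of all laws on $\mathbb R^K\times[-\infty,\infty]$ with standard normal first marginal. This set is compact and metrizable under weak convergence. The sequence $\mathbf f=(f_1,f_2,\dots)$ is arbitrary.

Let $\mu_n$ be the law of $(f_{t+s})_{s\in\mathbb Z}$ when $t$ is uniform on $\{1,\dots,n\}$, with $f_t=f_1$ for $t\le0$. Let $\Lambda(\mathbf f)$ be the set of weak limit points of $\mu_n$. By compactness it is nonempty. Its members, the *limit laws* of $\mathbf f$, are stationary laws on $\mathcal L^{\mathbb Z}$.

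Given a stationary $\mu$, draw $(F_s)\sim\mu$, and then draw $O_s=(\mathbf z_s,Y_s)\sim F_s$ independently. A *test function* is a polynomial in finitely many $\mathbf z_s$ whose coefficients are continuous functions of finitely many $Y_s\in[-\infty,\infty]$. For $\mathbf v\in\mathbb R^K$ and a test function $g$, put $\delta_{\mathbf v}g=\mathbf v^\top(\mathbf z_0g-\nabla_{\mathbf z_0}g)$, and define

$$J_\mu(\mathbf v)=\sup_g E(2\delta_{\mathbf v}g-g^2)\in[0,\infty],\qquad V(\mu)=(p-K)\sum_{i=1}^K\sup_{\mathbf v}\{2v_i-J_\mu(\mathbf v)\}. \tag{5}$$

In regular cases $J_\mu(\mathbf v)=E(\mathbf v^\top\nabla_{\mathbf z_0}\log\pi)^2$, where $\pi$ is the density of $Y_0$ given $\mathbf z_0$ and *all other observations*. Then $J_\mu$ is a Fisher information matrix and $V(\mu)=(p-K)\,\mathrm{tr}\,J_\mu^{-1}$. Definition (5) needs no regularity. Since $J_\mu$ is lower semicontinuous and homogeneous of degree two, $V(\mu)<\infty$ if and only if $J_\mu(\mathbf v)>0$ for all $\mathbf v\ne0$.

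The loss $L_n$ is half the squared Frobenius distance between the orthogonal projections onto $\boldsymbol\Sigma^{1/2}\widehat{\mathcal S}_n$ and $\boldsymbol\Sigma^{1/2}\mathcal S$. When the dimensions agree, it is the sum of the squared sines of the principal angles.

**Theorem 1** *Under (C1) and (C2), for every sequence of links, Algorithm 1 satisfies*

$$\limsup_{n\to\infty}\ nE(L_n)\le\sup_{\mu\in\Lambda(\mathbf f)}V(\mu).$$

*If $V(\mu)<\infty$ for every $\mu\in\Lambda(\mathbf f)$, then the left side is finite, and almost surely $L_n\to0$ and $\widehat K_n=K$ for all large $n$.*

For the converse we truncate the loss, which strengthens the conclusion. The asymptotic risk of an estimator is

$$\rho(\mathbf f,\mathbf B)=\lim_{\kappa\to\infty}\limsup_{n\to\infty}E\min(nL_n,\kappa).$$

**Theorem 2** *Let $\mu$ be stationary. Consider any estimator, which may store all the data and may know $\mu$, $K$, $\boldsymbol\nu$ and $\boldsymbol\Sigma$. Under (C1) and (C2),*

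$$\sup_{\mathbf B}\ \sup_{\mathbf f:\,\Lambda(\mathbf f)=\{\mu\}}\rho(\mathbf f,\mathbf B)\ge V(\mu).$$

*If $V(\mu)=\infty$, then $\limsup_nE(L_n)\ge1/2$ for some such $\mathbf f$ and $\mathbf B$. Both statements remain true if the links are restricted to the support of the law of $F_0$.*

Hence, for every set $\mathcal P$ of stationary laws, the minimax value of $\rho$ over $\{\mathbf f:\Lambda(\mathbf f)\subset\mathcal P\}$ is exactly $\sup_{\mu\in\mathcal P}V(\mu)$. Algorithm 1 attains all these values simultaneously.

### 2.3 The Cost of a Changing Environment

For a single link $f$, let $J_f$ be defined by (5) with $O_0\sim f$ and test functions of $O_0$ alone. Let $h(\mu)$ be the entropy rate of $\mu$, in nats. This is the supremum, over finite measurable partitions of $\mathcal L$, of the entropy rate of the quantized link process.

**Proposition 3** *Let $\mu$ be stationary and let $\bar f=E(F_0)$ be its average link. Then*

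$$J_{\bar f}(\mathbf v)\le J_\mu(\mathbf v)\le E\,J_{F_0}(\mathbf v).$$

*The first inequality is an equality if the $F_s$ are independent. The second is an equality if $h(\mu)=0$.*

The left side is the classical mixture information. The right side is the information that would be available if every link were revealed. To quantify what happens between them, let

$$I_f(\mathbf v)=I\big(\mathbf v^\top\mathbf z;\,Y\mid \mathbf z-\mathbf v\mathbf v^\top\mathbf z\big),\qquad (\mathbf z,Y)\sim f,\quad\|\mathbf v\|=1.$$

This conditional mutual information is what is lost by discarding the direction $\mathbf v$. Put $I_\mu(\mathbf v)=E\,I_{F_0}(\mathbf v)$.

For finite $I>0$ and $R\ge0$, let $\mathcal C(I,R)$ be the class of sequences all of whose limit laws satisfy $h(\mu)\le R$ and $I_\mu(\mathbf v)\ge I$ for every unit vector $\mathbf v$. The second requirement holds, for example, if the links lie in a compact set on which $I_f(\mathbf v)\ge I$.

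**Theorem 4** *Assume (C1) and (C2). If $R<I$, then*

$$\inf_{\text{estimators}}\ \sup_{\mathbf B}\ \sup_{\mathbf f\in\mathcal C(I,R)}\rho(\mathbf f,\mathbf B)=\frac{K(p-K)}{e^{2(I-R)}-1},$$

*and Algorithm 1 attains the infimum. If $R\ge I$, the left side is infinite. If $R>I$, every estimator is inconsistent for some $\mathbf B$ and some $\mathbf f\in\mathcal C(I,R)$.*

The entropy of the changes is what limits estimation. A link that changes drastically at every step costs nothing if it follows a periodic schedule, even one that the learner does not know.

### 2.4 An Extension

The environment may also react to the data. Replace (C1) and (C2) by the following condition, with $\mathbf B$ normalized as before.

(C3) The observations are adapted to a filtration $(\mathcal A_t)$, and $f_t$ is $\mathcal A_{t-1}$-measurable. Given $\mathcal A_{t-1}$, we have $\mathbf x_t\sim N(\boldsymbol\nu,\boldsymbol\Sigma)$, relation (1) holds, and $(\mathbf z_t,Y_t)\sim f_t$.

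Future responses may now depend on all of $\mathbf x_t$. We therefore use the backward windows $t-2k,\dots,t$ in (4), with $T=\{\tau_k+2k,\dots,n\}$.

**Theorem 5** *Assume (C3) and run Algorithm 1 with backward windows. Consider the event that every limit law $\mu$ of the realized links satisfies $h(\mu)<I_\mu(\mathbf v)$ for all unit vectors $\mathbf v$. Almost surely on this event, $\widehat K_n=K$ for all large $n$, and $L_n=O(n^{-1+\epsilon})$ for every $\epsilon>0$.*

Since (C3) includes deterministic sequences, Theorem 4 shows that this threshold cannot be raised.

## 3. Analytical Examples

**Slow or Seasonal Drift:** Suppose that $n^{-1}\sum_{t\le n}d(f_t,f_{t+1})\to0$, where $d$ metrizes $\mathcal L$. This allows $o(n)$ abrupt changes at unknown times. Every limit law is then concentrated on constant sequences and has zero entropy. Periodic sequences also have zero entropy. By Proposition 3, Algorithm 1 attains the bound for revealed links in both cases.

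For instance, let $Y_t=\boldsymbol\theta_t^\top\mathbf z_t+\varepsilon_t$ with standard normal errors. Suppose that $\boldsymbol\theta_t$ is bounded, is slowly varying or periodic, and satisfies $n^{-1}\sum_{t\le n}\boldsymbol\theta_t\boldsymbol\theta_t^\top\to\boldsymbol\Omega\succ0$. Then $\limsup_n nE(L_n)\le(p-K)\,\mathrm{tr}\,\boldsymbol\Omega^{-1}$. This holds although each link involves only one direction and the $\boldsymbol\theta_t$ may average to zero.

**Frequent Switching:** Suppose that the stream switches among $\ell\ge2$ unknown links, each with $I_f(\mathbf v)\ge I$, at a fraction at most $q\le1/2$ of the times. Fano's inequality gives

$$h(\mu)\le-q\log q-(1-q)\log(1-q)+q\log(\ell-1).$$

The root-$n$ rate survives whenever the right side is below $I$, so a number of changes proportional to $n$ can be tolerated.

In model (2), $I=\log2$, and the only stationary sign process with entropy rate $\log 2$ is the fair coin. Algorithm 1 is therefore root-$n$ consistent for every sign sequence that does not have the fair coin as a limit law.

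**Unrestricted Drift:** Let the links vary freely in a compact set $\mathcal F$. By Theorems 1 and 2 and Proposition 3, the minimax risk equals the worst risk of an identically distributed stream whose link is a mixture of members of $\mathcal F$. The convex hull plays a similar role for arbitrarily varying channels (Blackwell et al., 1960).

## 4. Concluding Remarks

For Gaussian covariates, we have determined the asymptotic accuracy with which the central subspace can be estimated under varying links. An online spectral learner attains it without knowing $K$, the links, or how they change.

The Gaussian assumption is stronger than the linearity condition of Cai, Li and Zhu (2020). The results are asymptotic with $p$ fixed. The number of features grows quickly with the level, and we have not studied finite-sample performance. Under feedback we have obtained the threshold and the rate up to a factor $n^{\epsilon}$, but not the exact constant.

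## Appendix A. Technical Lemmas

In the first lemma, $O_s=(\mathbf z_s,Y_s)$ is any process whose $\mathbf z_s$ are independent and standard normal. Time runs over $\mathbb Z$ or over $s\le0$, and $J$ is defined by (5) with the corresponding test functions.

**Lemma 6** *If $J(\mathbf v)<\infty$, there is a random variable $\sigma$ with $E\sigma^2\le J(\mathbf v)$ such that*

$$E(c\,\delta_{\mathbf v}a)=E(c\,a\,\sigma). \tag{6}$$

*Here $a$ is any $C^1$ function of finitely many $\mathbf z_s$ with $Ea^2+E\|\nabla a\|^2<\infty$, and $c$ is any bounded measurable function of the responses, the $\mathbf z_s$ with $s\neq0$, and the component of $\mathbf z_0$ orthogonal to $\mathbf v$.*

*Proof* Rescaling $g$ in (5) gives $(E\delta_{\mathbf v}g)^2\le J(\mathbf v)Eg^2$. The Riesz theorem then provides $\sigma$, with $E\sigma^2\le J(\mathbf v)$, such that $E\delta_{\mathbf v}g=E(g\sigma)$ for all test functions.

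For a fixed polynomial $a$, both sides of (6) are integrals of $c$ against finite signed measures. So (6) passes from continuous to bounded measurable functions $c$ of finitely many responses. For such $c$, both sides are continuous in $a$ under the Gaussian Sobolev norm $(Ea^2+E\|\nabla a\|^2)^{1/2}$, in which polynomials are dense. This gives (6) for all the stated $a$.

Finally, replace $a$ by $aa'$, where $a'$ is a smooth function of finitely many $\mathbf z_s$ that is bounded, has bounded gradient, and does not depend on $\mathbf v^\top\mathbf z_0$. Since $\delta_{\mathbf v}(aa')=a'\delta_{\mathbf v}a$, identity (6) holds with $a'c$ in place of $c$. The monotone class theorem completes the proof. ■

The next proof uses two classical facts. Suppose that a real random variable $\zeta$ with finite variance satisfies $\{Ea'(\zeta)\}^2\le\mathcal I\,Ea(\zeta)^2$ for all $a\in C_c^1$. Then it has an absolutely continuous density with Fisher information at most $\mathcal I$ (Huber, 1981, Theorem 4.2). Its differential entropy is then at least $\frac12\log(2\pi e/\mathcal I)$ (Stam, 1959).

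**Lemma 7** *Let $(F_s,O_s)$ be stationary and write $P=(O_s)_{s<0}$. Suppose that $O_0$ has law $F_0$ given $(F_0,P)$. Let $\mu$ be the law of $(F_s)$, with $h(\mu)<\infty$, and define $J^-$ by (5) with test functions of $(O_s)_{s\le0}$. Then, for every unit vector $\mathbf v$,*

$$1+J^-(\mathbf v)\ge\exp[2\{I_\mu(\mathbf v)-h(\mu)\}].$$

*If $h(\mu)=0$, then $F_0$ is almost surely a function of $P$.*

*Proof* Let $\xi_s$ and $\eta_s$ be finite quantizations of $O_s$ and $F_s$, and write $H$ for Shannon entropy. We have $H(\xi_1,\dots,\xi_n)\le H(\eta_1,\dots,\eta_n)+nH(\xi_0\mid\eta_0)$. Dividing by $n$ and letting $n\to\infty$ gives

$$H(\xi_0\mid P)\le H(\xi_0\mid\xi_s,\ s<0)\le h(\mu)+H(\xi_0\mid\eta_0).$$

As $\eta$ is refined, the last term tends to $H(\xi_0\mid F_0)=H(\xi_0\mid F_0,P)$. Thus $I(F_0;\xi_0\mid P)\le h(\mu)$. Refining $\xi$ yields

$$I(F_0;O_0\mid P)\le h(\mu). \tag{7}$$

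If $h(\mu)=0$, this says that $F_0$ equals the conditional law of $O_0$ given $P$, which proves the last assertion.

Put $\zeta=\mathbf v^\top\mathbf z_0$ and $O'=(\mathbf z_0-\mathbf v\zeta,Y_0)$. By the chain rule and (7),

$$I_\mu(\mathbf v)=I(\zeta;O'\mid F_0,P)\le I(\zeta;O'\mid P)+I(\zeta;F_0\mid O',P)\le I(\zeta;O',P)+h(\mu). \tag{8}$$

We may assume $J^-(\mathbf v)<\infty$. The $\mathbf z_s$ are independent and standard normal, so Lemma 6 applies. It gives

$$E\{a'(\zeta)\mid O',P\}=E\{a(\zeta)(\zeta-\sigma)\mid O',P\}$$

almost surely, for a countable dense set of $a\in C_c^1$ and hence for all of them. The conditional law of $\zeta$ therefore has Fisher information at most $E\{(\zeta-\sigma)^2\mid O',P\}$. Taking $a=\zeta$ and $c=1$ in (6) shows that $E(\zeta\sigma)=0$. Since $\zeta$ has differential entropy $\frac12\log(2\pi e)$, the inequalities of Stam and Jensen give

$$I(\zeta;O',P)\le\tfrac12\log E(\zeta-\sigma)^2\le\tfrac12\log\{1+J^-(\mathbf v)\}.$$

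Combining this with (8) proves the lemma. ■

## Appendix B: Proof of Theorem 1

We may assume that $V(\mu)<\infty$ for all $\mu\in\Lambda(\mathbf f)$.

**Step 1: Choice of coordinates.** Replacing every $\mathbf w_t$ by $\mathbf O\mathbf w_t$, with $\mathbf O$ orthogonal, acts on the Hermite basis by an orthogonal matrix. It therefore replaces $\widehat{\mathbf M}$ by $\mathbf O\widehat{\mathbf M}\mathbf O^\top$. It follows that the estimator is affine equivariant. It also follows that we may whiten with any $\mathbf W$ satisfying $\mathbf W\widehat{\boldsymbol\Sigma}\mathbf W^\top=\mathbf I$, provided that we map the eigenvectors back by $\mathbf W^\top$.

We thus take $\mathbf x_t=(\mathbf z_t,\mathbf r_t)$ standard normal, where the $\mathbf r_t\in\mathbb R^{p-K}$ are independent of all the $(\mathbf z_s,Y_s)$. Subscripts $z$ and $r$ denote the corresponding blocks. We take $\mathbf W$ lower triangular with positive diagonal. Then $\mathbf W^\top\mathcal S=\mathcal S$, and the $z$-block of $\mathbf w_t$ depends only on $\mathbf z_1,\dots,\mathbf z_n$. Its $r$-block is $\mathbf W_{rr}$ times the least squares residual of $\mathbf r_t$ on $(1,\mathbf z_t)$.

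Let $\mathbf C$ and $\mathbf G=(\mathbf G_z,\mathbf G_r)$ be the expectations of the first two matrices in (4), computed with $\mathbf x_t$ in place of $\mathbf w_t$. Gaussian integration by parts gives $\mathbf G_r=0$. Put

$$\boldsymbol\Theta=(\mathbf C+\lambda_k\mathbf I)^{-1}\mathbf G_z,\qquad\mathbf J_n=\mathbf G_z^\top\boldsymbol\Theta,\qquad\text{so that}\quad\boldsymbol\Theta^\top\mathbf C\boldsymbol\Theta\preceq\mathbf J_n. \tag{9}$$

A feature of positive degree in the $\mathbf r$'s has a zero row in $\mathbf G_z$. It is also orthogonal, under $\mathbf C$, to every feature of degree zero in the $\mathbf r$'s. Its row in $\boldsymbol\Theta$ is therefore zero. Hence $\boldsymbol\psi_t=\boldsymbol\Theta^\top\boldsymbol\phi_t$ involves only the responses and the $z$-blocks.

**Step 2: The limit of $\mathbf J_n$.** We claim that, along any subsequence on which $\mu_n\to\mu$ and $\mathbf v_n\to\mathbf v$,

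$$\liminf\mathbf v_n^\top\mathbf J_n\mathbf v_n\ge J_\mu(\mathbf v). \tag{10}$$

Fix a test function $g$. Obtain $g_k$ by replacing each response by a fixed point of its slice. The coefficients of $g_k$ converge uniformly to those of $g$. For large $k$, $g_k$ is a linear combination of the features with some coefficient vector $\boldsymbol\theta_k$. Each slice pattern contributes $O(1)$ to $\|\boldsymbol\theta_k\|^2$, so $\lambda_k\|\boldsymbol\theta_k\|^2=O(1/k)$. Completing the square gives

$$\mathbf v_n^\top\mathbf J_n\mathbf v_n\ge2\boldsymbol\theta_k^\top\mathbf G_z\mathbf v_n-\boldsymbol\theta_k^\top(\mathbf C+\lambda_k\mathbf I)\boldsymbol\theta_k=\int E(2\delta_{\mathbf v}g-g^2\mid F)\,d\mu_n(F)+o(1). \tag{11}$$

The integrand is continuous on $\mathcal L^{\mathbb Z}$. Indeed, it is the integral of a continuous function against a finite product of links, and the fixed Gaussian marginals give uniform integrability. Passing to the limit and taking the supremum over $g$ proves (10).

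By compactness, (10) implies $\liminf\lambda_{\min}(\mathbf J_n)>0$. The vectors $\mathbf v_n=\mathbf J_n^{-1}\mathbf e_i$ are therefore bounded, and $(\mathbf J_n^{-1})_{ii}=2v_{n,i}-\mathbf v_n^\top\mathbf J_n\mathbf v_n$. Applying (10) to convergent subsequences gives

$$\limsup_n\,(p-K)\,\mathrm{tr}\,\mathbf J_n^{-1}\le\sup_{\mu\in\Lambda(\mathbf f)}V(\mu), \tag{12}$$

with a finite left side.

**Step 3: Linearization.** Let $\epsilon_n=n^{-2/5}$, and let $\widetilde O$ hide factors $e^{O(k\log k)}=n^{o(1)}$. The following are all $\widetilde O(1)$: the number of stored sums, the Hermite coefficients, $\lambda_k^{-1}$, and any fixed moment of a Gaussian monomial of degree at most $2k$.

Let $\mathcal E_n$ be the event that the stored averages of level $k$, and the first two sample moments of $\mathbf x$, are all within $\epsilon_n$ of their means. Each stored sum splits into $2k+1$ sums of independent terms. The Marcinkiewicz–Zygmund inequality with exponent 40 and a union bound give $\Pr(\mathcal E_n^c)=\widetilde O(n^{-4})$.

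The entries of $\widehat{\mathbf C}$ and $\widehat{\mathbf G}$ are linear in the stored averages. The coefficients are polynomials in $(\mathbf W,\bar{\mathbf x})$ whose values and gradients near $(\mathbf I,0)$ are $\widetilde O(1)$. On $\mathcal E_n$, the matrices $\mathbf W-\mathbf I$, $\widehat{\mathbf C}-\mathbf C$ and $\widehat{\mathbf G}-\mathbf G$ are therefore $\widetilde O(\epsilon_n)$. Since $\mathbf G_r=0$,

$$\widehat{\mathbf M}_{zz}=\mathbf J_n+\widetilde O(\epsilon_n),\qquad\widehat{\mathbf M}_{rz}=\widehat{\mathbf G}_r^\top\boldsymbol\Theta+\widetilde O(\epsilon_n^2),\qquad\widehat{\mathbf M}_{rr}=\widetilde O(\epsilon_n^2).$$

The $K$th largest eigenvalue of $\widehat{\mathbf M}$ is at least $\lambda_{\min}(\widehat{\mathbf M}_{zz})$, and the next is at most $\|\widehat{\mathbf M}_{rr}\|$. Thus $\widehat K_n=K$ on $\mathcal E_n$ for large $n$.

By the Davis–Kahan theorem, the leading eigenspace is a graph $\{(\mathbf u,\mathbf D\mathbf u):\mathbf u\in\mathbb R^K\}$ with $\mathbf D=\widetilde O(\epsilon_n)$. Its invariance under $\widehat{\mathbf M}$ reads

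$$\widehat{\mathbf M}_{rz}+\widehat{\mathbf M}_{rr}\mathbf D=\mathbf D(\widehat{\mathbf M}_{zz}+\widehat{\mathbf M}_{zr}\mathbf D),$$

whence $\mathbf D=\widehat{\mathbf G}_r^\top\boldsymbol\Theta\mathbf J_n^{-1}+\widetilde O(\epsilon_n^2)$. The output $\widehat{\mathcal S}_n$ is the graph of

$$\mathbf W_{rr}^\top\mathbf D(\mathbf W_{zz}^\top+\mathbf W_{rz}^\top\mathbf D)^{-1}=\mathbf D+\widetilde O(\epsilon_n^2).$$

The singular values of this matrix are the tangents of the principal angles, so $L_n$ is at most its squared Frobenius norm. The almost sure assertions now follow from the Borel–Cantelli lemma.

**Step 4: The variance.** Let $\mathbf X_r$ have rows $\mathbf r_t^\top$, $t\le n$. Let $\boldsymbol\Psi$ have rows $\boldsymbol\psi_t^\top$ for $t\in T$ and zero rows otherwise. Let $\mathbf Q$ be the hat matrix of the regressors $(1,\mathbf z_t)$. Since $\boldsymbol\psi_t$ has zero derivative in the $r$-block, Step 1 gives

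$$\widehat{\mathbf G}_r^\top\boldsymbol\Theta=\mathbf W_{rr}\mathbf N,\qquad\mathbf N=m^{-1}\mathbf X_r^\top(\mathbf I-\mathbf Q)\boldsymbol\Psi.$$

Hence $L_n\le\|\mathbf N\mathbf J_n^{-1}\|_F^2+\widetilde O(\epsilon_n^3)$ on $\mathcal E_n$. Given all the $(\mathbf z_t,Y_t)$, each of the $p-K$ rows of $\mathbf N$ is centered Gaussian with covariance at most $m^{-2}\boldsymbol\Psi^\top\boldsymbol\Psi$.

Let $\mathcal E_n'$ be the event that $m^{-1}\boldsymbol\Psi^\top\boldsymbol\Psi\preceq\mathbf J_n+n^{-1/4}\mathbf I$. It is determined by the $(\mathbf z_t,Y_t)$. It contains $\mathcal E_n$ for large $n$, by (9) and the identity $m^{-1}\boldsymbol\Psi^\top\boldsymbol\Psi=\boldsymbol\Theta^\top\widehat{\mathbf C}\boldsymbol\Theta$. Since $L_n\le p$,

$$nE(L_n)\le nE\big(\|\mathbf N\mathbf J_n^{-1}\|_F^2;\mathcal E_n'\big)+\widetilde O(n\epsilon_n^3)+np\Pr(\mathcal E_n^c)\le(p-K)\,\mathrm{tr}\,\mathbf J_n^{-1}+o(1).$$

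Together with (12), this proves the theorem. ■

## Appendix C: Proof of Theorem 2

The argument is a version of the van Trees inequality (Gill and Levit, 1995) on the orthogonal group. We may take $\boldsymbol\nu=0$ and $\boldsymbol\Sigma=\mathbf I$.

**Step 1: A prior.** Take independent copies of the stationary process $(F_s,O_s)$. Cut a segment of length $l$ from the $l$th copy, and concatenate the segments to obtain $(f_t,\mathbf z_t,Y_t)_{t\ge1}$.

Consider a continuous function of finitely many consecutive links. Up to an error $O(l)$, its sum over the first $l$ segments is a sum of $l$ independent terms of size $O(l)$. These segments have total length $l(l+1)/2$. Hoeffding's inequality and the Borel–Cantelli lemma, applied to a countable dense set of such functions, show that $\Lambda(\mathbf f)=\{\mu\}$ almost surely. Almost surely, too, all the links lie in the support of the law of $F_0$.

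Independently, draw standard normal $\mathbf r_t\in\mathbb R^{p-K}$ and a Haar orthogonal matrix $\mathbf U$. Put $\boldsymbol\xi_t=(\mathbf z_t,\mathbf r_t)$ and $\mathbf x_t=\mathbf U\boldsymbol\xi_t$. Given $(\mathbf f,\mathbf U)$, conditions (C1) and (C2) hold with $\mathbf B$ the first $K$ columns of $\mathbf U$.

Expectations below include this prior. Let $\bar\rho=\lim_\kappa\limsup_nE\min(nL_n,\kappa)$. By the reverse Fatou lemma and monotone convergence, it suffices to prove that $\bar\rho\ge V(\mu)$, and that $E(L_n)\ge1/2$ when $V(\mu)=\infty$.

**Step 2: An identity.** Fix $j>K$ and $\mathbf v$ with $J_\mu(\mathbf v)<\infty$. Pad $\mathbf v$ with zeros to length $p$, and put $\mathbf A=\mathbf e_j\mathbf v^\top-\mathbf v\mathbf e_j^\top$. Let $\sigma_t$ be the variable of Lemma 6 for time $t$ in the copy that contains $t$. Put $S=\sum_{t\le n}\xi_{tj}\sigma_t$. The $\xi_{tj}$ are independent of the $\sigma_t$, so $ES^2\le nJ_\mu(\mathbf v)$.

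For a function $\Phi$ of $\mathbf U$ and the data, let $\dot\Phi$ be its derivative along $\mathbf Ue^{\theta\mathbf A}$ at $\theta=0$, with the data held fixed. We claim that

$$E\dot\Phi=-E(\Phi S) \tag{13}$$

whenever $\Phi$ is a smooth function of $\mathbf U$ and of the projection $\widehat{\mathbf P}$ onto the estimated subspace.

First let $\Phi=b(\mathbf U)\,a(\mathbf x_1,\dots,\mathbf x_n)\,c(Y_1,\dots,Y_n)$, with $b$ smooth, $a\in C_c^\infty$ and $c$ bounded. By Haar invariance, $E\Phi$ does not change when $\mathbf U$ is replaced by $\mathbf Ue^{\theta\mathbf A}$ with the $\boldsymbol\xi_t$ held fixed. Regarding $a$ as a function of the $\boldsymbol\xi_t$ and differentiating, we obtain

$$E\dot\Phi+\sum_{t\le n}E\Big[bc\Big\{(\mathbf v^\top\mathbf z_t)\frac{\partial a}{\partial\xi_{tj}}-\xi_{tj}\,\mathbf v^\top\nabla_{\mathbf z_t}a\Big\}\Big]=0.$$

Integration by parts in $\xi_{tj}$ turns the $t$th term into $E\{bc\,\xi_{tj}\,\mathbf v^\top(\mathbf z_ta-\nabla_{\mathbf z_t}a)\}$. Apply Lemma 6 conditionally on $\mathbf U$, the $\mathbf r$'s and the other copies. The term becomes $E(\Phi\,\xi_{tj}\sigma_t)$, which proves (13) for these $\Phi$.

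By linearity and density in $L^2$, the factor $ac$ may be replaced by any bounded measurable function of the data. Approximating $\widehat{\mathbf P}$ uniformly by finitely valued functions of the data then proves the claim.

Let $\boldsymbol\Pi=\mathbf U^\top\widehat{\mathbf P}\mathbf U$. Then $\dot{\boldsymbol\Pi}=\boldsymbol\Pi\mathbf A-\mathbf A\boldsymbol\Pi$ and $2L_n=\|\boldsymbol\Pi-\mathrm{diag}(\mathbf I_K,0)\|_F^2$. For $i\le K$ it follows that

$$\dot\Pi_{ji}=\Pi_{jj}v_i-\mathbf v^\top\boldsymbol\Pi\mathbf e_i=-v_i+O(L_n^{1/2}). \tag{14}$$

**Step 3: The case $V(\mu)=\infty$.** Here $J_\mu(\mathbf v)=0$ for some unit vector $\mathbf v$, so $S=0$. With $\Phi=\mathbf e_j^\top\boldsymbol\Pi\mathbf v$, equations (13) and (14) give $E\Pi_{jj}=E(\mathbf v^\top\boldsymbol\Pi\mathbf v)$. On the other hand,

$$2L_n=(K-\mathrm{tr}\,\boldsymbol\Pi_{zz})+\mathrm{tr}\,\boldsymbol\Pi_{rr}\ge1-\mathbf v^\top\boldsymbol\Pi\mathbf v+\Pi_{jj}.$$

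Hence $E(L_n)\ge1/2$ for every $n$. Since $L_n$ is bounded, $\bar\rho=\infty$.

**Step 4: The case $V(\mu)<\infty$.** We may assume $\bar\rho<\infty$. Then $L_n\to0$ in probability, so $E(L_n^{1/2})\to0$. Fix $\gamma$ with $\gamma^2>\bar\rho$ and let $\chi(x)=\gamma\tanh(x/\gamma)$. Then $|\chi(x)|\le\min(|x|,|\gamma|)$ and $\chi'=1-\chi^2/\gamma^2$. Put $u_{ji}=E\chi(\sqrt n\,\Pi_{ji})^2$. Since $\|\boldsymbol\Pi_{rz}\|_F^2\le L_n$,

$$\limsup_n\sum_{j>K}\sum_{i\le K}u_{ji}\le\limsup_nE\min\{nL_n,K(p-K)\gamma^2\}\le\bar\rho. \tag{15}$$

In particular $E\chi'(\sqrt n\,\Pi_{ji})\ge\beta-o(1)$, where $\beta=1-\bar\rho/\gamma^2$. Apply (13) to $\Phi=\chi(\sqrt n\,\Pi_{ji})$. By (14) and the Cauchy–Schwarz inequality,

$$\{u_{ji}J_\mu(\mathbf v)\}^{1/2}\ge\beta|v_i|-o(1).$$

Since $u+\beta^2J\ge2\beta(uJ)^{1/2}$, we obtain $\liminf_nu_{ji}\ge\beta^2\{2v_i-J_\mu(\mathbf v)\}$. Taking the supremum over $\mathbf v$ and summing in (15) gives $\bar\rho\ge\beta^2V(\mu)$. Letting $\gamma\to\infty$ completes the proof. ■

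## Appendix D: Proofs of Proposition 3 and Theorem 4

*Proof of Proposition 3* Restricting (5) to functions of $O_0$ gives the first inequality. Given $(F_s)$ and $(O_s)_{s\ne0}$, any test function is a test function of $O_0\sim F_0$, which gives the second. If the $F_s$ are independent, then $O_0$ has law $\bar f$ given $(O_s)_{s\ne0}$, and the same argument gives $J_\mu\le J_{\bar f}$.

Now suppose that $h(\mu)=0$ and $J_\mu(\mathbf v)<\infty$. By Lemma 7, $F_0$ is a function of the past observations. Lemma 6 therefore gives $E(\delta_{\mathbf v}g\mid F_0)=E(g\sigma\mid F_0)$ for each test function $g$ of $O_0$. Hence

$$E(2\delta_{\mathbf v}g-g^2\mid F_0)\le E(\sigma^2\mid F_0).$$

Taking the supremum over a countable dense family of $g$ gives $J_{F_0}(\mathbf v)\le E(\sigma^2\mid F_0)$. Thus $EJ_{F_0}(\mathbf v)\le J_\mu(\mathbf v)$. ■

*Proof of Theorem 4* Let $R<I$, and let $\mu$ be a limit law of a sequence in $\mathcal C(I,R)$. Lemma 7 gives

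$$J_\mu(\mathbf v)\ge J^-(\mathbf v)\ge\{e^{2(I-R)}-1\}\|\mathbf v\|^2.$$

Hence $V(\mu)\le K(p-K)/\{e^{2(I-R)}-1\}$, and Theorem 1 gives the upper bound.

For the lower bounds, the environment hides part of the information with a one-time pad (Shannon, 1949). Choose $\alpha\ge0$, an integer $\ell$ with $\log\ell>R$, a rational $q\in[0,1)$ with $q\log\ell\le R$, and a large integer $N$. Put

$$\mathbf y=\alpha\mathbf z+\boldsymbol\varepsilon,\qquad d_N=\lfloor N\|\mathbf z\|^2\rfloor\bmod\ell,$$

where $\boldsymbol\varepsilon\sim N(0,\mathbf I_K)$ is independent of $\mathbf z$. For each key $u\in\{0,\dots,\ell-1\}$, define a keyed link with response $(\mathbf y,\,d_N+u\bmod\ell)$. Define also a blank link with response $(\mathbf y,*)$. Encode these responses as real numbers by a fixed Borel injection.

Let $\mu$ use keyed links on a periodic set of times with density $q$ and uniformly random phase, and the blank link elsewhere. Let the keys be independent and uniform. Then $h(\mu)=q\log\ell\le R$. By the chain rule,

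$$I_\mu(\mathbf v)=\tfrac12\log(1+\alpha^2)+q\,H(d_N\mid\mathbf y,\ \mathbf z-\mathbf v\mathbf v^\top\mathbf z). \tag{16}$$

By rotation invariance, the last entropy does not depend on $\mathbf v$. Given the conditioning variables, $\|\mathbf z\|^2$ has a density. By the Riemann–Lebesgue lemma, the conditional law of $d_N$ becomes uniform as $N\to\infty$. The entropy in (16) thus tends to $\log\ell$.

Under $\mu$, the keys make the second components of the responses jointly independent of all the $(\mathbf z_s,\mathbf y_s)$. Integrating by parts against the joint Gaussian density of $(\mathbf z_0,\mathbf y_0)$ gives $E\delta_{\mathbf v}g=\alpha E(g\,\mathbf v^\top\boldsymbol\varepsilon_0)$ for every test function. Hence

$$J_\mu(\mathbf v)\le\alpha^2\|\mathbf v\|^2,\qquad V(\mu)\ge K(p-K)/\alpha^2.$$

If $R\le I$, take any $\alpha^2>e^{2(I-R)}-1$. If $R>I$, take $\alpha=0$. In both cases $\frac12\log(1+\alpha^2)+R>I$. So (16) exceeds $I$ when $q\log\ell$ is close to $R$ and $N$ is large. Every sequence with $\Lambda(\mathbf f)=\{\mu\}$ then belongs to $\mathcal C(I,R)$. Theorem 2 gives the remaining assertions, on letting $\alpha^2\downarrow e^{2(I-R)}-1$ when $R\le I$. ■

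## Appendix E: Proof of Theorem 5

Use the coordinates of Appendix B. Let $\widetilde{\mathbf C}$ and $\widetilde{\mathbf G}$ be the sample matrices in (4), computed with $\mathbf x_t$ in place of $\mathbf w_t$. The bounds below hold almost surely for every $\epsilon>0$, by moment bounds and the Borel–Cantelli lemma.

Each stored average is dominated by an average of absolute Gaussian monomials, so these averages are uniformly $O(n^\epsilon)$. Also $\|\mathbf W-\mathbf I\|+\|\bar{\mathbf x}\|=O(n^{-1/2+\epsilon})$. By (C3), $\mathbf r_t$ is standard normal given $\mathcal A_{t-1}$, $\mathbf z_t$ and $Y_t$. The entries of $\widetilde{\mathbf G}_r$ are therefore averages of martingale differences, and Burkholder's inequality gives $\widetilde{\mathbf G}_r=O(n^{-1/2+\epsilon})$. Consequently

$$\|\widehat{\mathbf C}-\widetilde{\mathbf C}\|+\|\widehat{\mathbf G}-\widetilde{\mathbf G}\|+\|\widehat{\mathbf M}_{rz}\|=O(n^{-1/2+\epsilon}),\qquad\|\widehat{\mathbf M}_{rr}\|=O(n^{-1+\epsilon}).$$

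By the eigenvalue bounds in Step 3 of Appendix B and the Davis–Kahan theorem, it remains to show that $\liminf\lambda_{\min}(\widehat{\mathbf M}_{zz})>0$ on the stated event.

Consider the empirical laws of the shifts of the joint sequence $(f_t,O_t)$, where $O_t=(\mathbf z_t,Y_t)$. By the strong law for the $\mathbf z_t$, these laws are almost surely tight, and polynomials in the $\mathbf z$'s are uniformly integrable under them.

Let $b$ be bounded and continuous. Let $u_t$ be a fixed bounded continuous function of $f_t$ and finitely many preceding observations. Azuma's inequality gives

$$\frac1n\sum_{t\le n}u_t\Big\{b(O_t)-\int b\,df_t\Big\}\to0\quad\text{almost surely}.$$

Apply this to a countable determining family of such functions. It follows that, almost surely, every limit of the joint empirical laws is stationary and gives $O_0$ the conditional law $F_0$ given $(F_0,P)$. The link marginal of such a limit belongs to $\Lambda(\mathbf f)$.

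Suppose that $\mathbf v_n^\top\widehat{\mathbf M}_{zz}\mathbf v_n\to0$ along a subsequence, for unit vectors $\mathbf v_n$. Pass to a further subsequence on which $\mathbf v_n\to\mathbf v$ and the joint empirical laws converge, and let $\mu$ be the link marginal of the limit. For a test function $g$ of $(O_s)_{s\le0}$, apply the inequality in (11) to the sample matrices. Since $\|\boldsymbol\theta_k\|=n^{o(1)}$, whitening changes the right side by $o(1)$. Thus $\mathbf v_n^\top\widehat{\mathbf M}_{zz}\mathbf v_n$ is at least the empirical average of $2\delta_{\mathbf v}g-g^2$, up to $o(1)$.

It follows that $J^-(\mathbf v)=0$ under the limit law. Lemma 7 then gives $I_\mu(\mathbf v)\le h(\mu)$, which is impossible on the stated event. ■
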